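\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainresult}{Theorem (sketch)}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\dist}{\operatorname{dist}}
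\newcommand{\osc}{\operatorname{osc}}

\title{Universal Generalized Sampling for Nonlinear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stochastic generalized sampling recovers a signal from a number of frame coefficients that depends on the dimension of a linear reconstruction space, and on the frame only through its bounds. We determine which nonlinear models admit such a universal sampling rate. The only obstruction is a star: a family of model elements that lie in nearly orthogonal directions from a common centre. The size of the largest star gives the adaptive sample complexity in the worst frame up to one logarithm, which cannot be removed, and it characterizes polynomial rates exactly. We then treat functions of $d$ variables that are $C^\beta$ away from an unknown $C^\alpha$ edge. From $m$ adaptively chosen coefficients in \emph{any} frame, they are stably recovered with error of order $m^{-\alpha/(2d-2)}+m^{-\beta/d}$. There is no logarithmic loss, and no stable method does better, even with arbitrary linear measurements. Adaptivity is essential: stable nonadaptive Fourier sampling cannot beat the rate $m^{-1/(2d-2)}$, however smooth the edge is.
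\end{abstract}

\maketitle

\section{Introduction}

In most sampling problems the measurements are dictated by a device, while the model for the signal is chosen by the user. Generalized sampling (GS), introduced by Adcock and Hansen \cite{AH}, separates the two. An element $f$ of a Hilbert space $\cH$ is observed through coefficients $\<f,s_j\>$ and is reconstructed in an unrelated space of dimension $n$. If the first $m$ coefficients are used, the required $m$ depends strongly on how the two systems interact. Finotti and Santacesaria \cite{FS} showed that random sampling removes this dependence. For every frame $\{s_j\}$, about $n\log n$ coefficients drawn according to leverage scores are enough. They call this rate \emph{universal}, and they name nonlinear problems as a direction for further work.

Many signals are poorly described by any fixed linear space. The standard example is an image with edges in unknown positions. For nonlinear models, the available theory is again tied to the sampling system, through coherence or a related quantity. At first sight this is unavoidable. A vector in $\C^N$ with one nonzero entry is determined by two Fourier coefficients, but finding it in the canonical basis takes about $N$ samples. We therefore ask: \emph{which nonlinear models have a universal sampling rate, and what is that rate?}

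We show that the example just given is the only obstruction. Call orthogonal vectors $z_1,\dots,z_n$ a \emph{star} of a model $\cK\subseteq\cH$ if, for some centre $g$, the distance from each $g+z_i$ to $\cK$ is a small fraction of $\|z_i\|$. Let $\fs(\eps)$ be the size of the largest star with all $\|z_i\|\ge\eps$. We look for randomized methods satisfying
\begin{equation}\label{eq:qo}
\bigl(\E\|f-\tilde f\|^2\bigr)^{1/2}\le\mu\dist(f,\cK)+\eps\qquad\text{for every }f\in\cH.
\end{equation}
Each index may be chosen in the light of the earlier samples.

\begin{mainresult}
Let $\cK$ be any set of diameter at most $1$. In every frame, \eqref{eq:qo} can be achieved with
\[
m\lesssim\fs(\eps)+\fs(2\eps)+\fs(4\eps)+\dots+\fs(1)
\]
samples. In some orthonormal basis, \eqref{eq:qo} requires $m\gtrsim\fs(\eps)$ samples.
\end{mainresult}

The precise statement is Theorem~\ref{thm:main}. Its most notable consequence concerns images. A sparse wavelet model of an image has very large stars. The image class itself does not, because a smooth edge cannot have fine detail at a place where it is invisible at coarser scales. For functions on the $d$-dimensional torus that are $C^\beta$ on both sides of an unknown $C^\alpha$ hypersurface, we obtain \eqref{eq:qo} in every frame, for any $\mu>1$, with
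\[
\eps\asymp m^{-\frac{\alpha}{2(d-1)}}+m^{-\frac\beta d}.
\]
For the classical cartoon model, $d=\alpha=\beta=2$, this is $\eps\asymp m^{-1}$. Fourier, Walsh, Gabor and wavelet coefficients are thus all optimal measurements for this model, and so are the coefficients in any other frame.

The contributions of this paper are the following.
\begin{itemize}
\item We characterize the universal sampling rate of an arbitrary bounded model, for adaptive and for nonadaptive sampling (Theorems~\ref{thm:main} and~\ref{thm:nonad}). For polynomial rates the characterization has no logarithmic gap (Corollary~\ref{cor:rates}).
\item We give an explicit method that recovers piecewise smooth functions from any frame, in all dimensions $d\ge2$ and for all $\alpha>1$ and $\beta>0$. Its sample complexity is optimal up to a constant among all stable methods based on linear measurements (Theorem~\ref{thm:cartoon}).
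\item We prove that no nonadaptive Fourier method can do the same once $\alpha>1$ and $\beta>1$ (Theorem~\ref{thm:barrier}). For the cartoon model, such a method needs the square of the adaptive number of samples.
\end{itemize}

\subsection{Related Work}

\textit{Linear Models.}
Quasi-optimality in GS is studied in \cite{AHP}. Sampling by leverage scores, or by the Christoffel function, gives the rate $n\log n$ for point values \cite{CM} and for frames \cite{FS}. The logarithm can be removed \cite{CP,DC}. Our basic step, which estimates a projection of the current residual without bias, comes from the multilevel Monte Carlo methods of Wasilkowski and Wo\'zniakowski \cite{WW} and Krieg \cite{Kr}.

\textit{Nonlinear Models.}
Sufficient conditions in terms of a generalized Christoffel function appear in \cite{EST,ACD}. They depend on the sampling system and are not known to be sharp in general; see the surveys \cite{Ad,KU}. The closest work on the algorithmic side is that of Gruhlke, Nouy and Trunschke \cite{GNT}. They apply the same unbiased step on local linearizations of a model, and prove geometric convergence under an assumed Polyak--\L ojasiewicz inequality. Our inequality \eqref{eq:detect} is of that type. What is new here is that such an inequality is also necessary for a universal rate, that its dimension is given by stars, and that it holds globally for functions with edges.

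The word ``star'' is borrowed from Hanneke and Yang \cite{HY}, whose star number governs distribution-free active classification. Nearly orthogonal families around a variable centre also characterize statistical query learning, up to polynomial factors \cite{Sz,Fe}. Our greedy argument is a relative of theirs.

\textit{Images with Edges.}
The cartoon model is due to Donoho \cite{Do}. The classical bound for its approximation by $m$ curvelets is $m^{-1}(\log m)^{3/2}$ \cite{CD}. For Fourier samples, wavelet and Besov models are treated in \cite{KW,ABK,Si}. Kutyniok and Lim \cite{KL} reach $m^{-1+\eta}$, for any $\eta>0$, for planar cartoons under a curvature condition. Alberti, Felisi and G\"uleken \cite{AFG} show that the standard compressed sensing estimates give shearlets no advantage over wavelets, and they observe the same in experiments. Theorem~\ref{thm:barrier} is an obstruction of this kind for all sampling patterns and all decoders. For point samples, the benefit of adaptivity in locating a boundary is classical \cite{Ko,CN}. Our local building blocks, two polynomials separated by a polynomial graph, are the surflets of \cite{CWBB}. We know of no earlier optimal rate for these classes that holds in every frame.

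\subsection{Structure of the Paper}
Section~\ref{sec:setup} defines sampling methods and stars. Section~\ref{sec:main} states the characterization, and Section~\ref{sec:app} states the results on piecewise smooth functions. All proofs are in Section~\ref{sec:proofs}, apart from two elementary lemmas in Appendix~\ref{sec:appendix}. Section~\ref{sec:concl} discusses limitations and open questions.

\section{Setup}\label{sec:setup}

Let $\cH$ be a separable complex Hilbert space. We write $P_V$ for the orthogonal projection onto a subspace $V$. A \emph{model} is a nonempty bounded set $\cK\subseteq\cH$, and $\Delta$ denotes its diameter.

\subsection{Background on Stochastic Generalized Sampling}
Let $\{s_j\}$ be a frame for $\cH$, so that
\[
A\|h\|^2\le\sum_j|\<h,s_j\>|^2\le B\|h\|^2\qquad(h\in\cH)
\]
with $0<A\le B$. Put $\kappa:=B/A$. The canonical dual frame $\{\tilde s_j\}$ satisfies $h=\sum_j\<h,s_j\>\tilde s_j$ and $\sum_j|\<h,\tilde s_j\>|^2\le\|h\|^2/A$.

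For a finite-dimensional subspace $V\ne\{0\}$, draw $i_1,\dots,i_m$ independently from the distribution $p_j\propto\|P_V\tilde s_j\|^2$, and set
\begin{equation}\label{eq:est}
\widehat P_Vh:=\frac1m\sum_{t=1}^m\frac{\<h,s_{i_t}\>}{p_{i_t}}\,P_V\tilde s_{i_t}.
\end{equation}
For $V=\{0\}$ put $\widehat P_V:=0$. For orthonormal systems, $p$ is the leverage-score distribution of \cite{FS}. If $g$ is a known approximation of $f$, the update
\[
g\longmapsto g+\widehat P_V(f-g)
\]
uses $m$ coefficients of $f$. We call it a \emph{round on $V$}. Every round uses fresh random indices.

\subsection{Nonlinear Generalized Sampling}

\begin{definition}
A \emph{method with $m$ samples} draws a random seed, observes $\<f,s_{i_1}\>,\dots,\<f,s_{i_m}\>$, and returns $\tilde f\in\cH$. Each index, and the output, is a measurable function of the seed and of the values observed so far. The method is \emph{nonadaptive} if the indices depend on the seed only. It is \emph{$(\mu,\eps)$-quasi-optimal} for $\cK$ if \eqref{eq:qo} holds.
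\end{definition}

Since $f$ is arbitrary, \eqref{eq:qo} expresses stability under model error. For an orthonormal basis it also covers any fixed $\ell^2$ perturbation of the coefficients.

\begin{definition}
Let $\theta\in(0,1]$ and $r>0$. Let $z_1,\dots,z_n\in\cH$ be pairwise orthogonal with $\|z_i\|\ge r$. They form a \emph{$(\theta,r)$-star} of $\cK$ if there is a centre $g\in\cH$ with
\[
\dist(g+z_i,\cK)\le\theta\|z_i\|\qquad(1\le i\le n).
\]
They form a \emph{$(\theta,r)$-secant system} if there are $g_1,\dots,g_n\in\cK$ with $\dist(g_i+z_i,\cK)\le\theta\|z_i\|$ for all $i$. The \emph{star number} $\fs_\theta(\cK,r)$ and the \emph{secant number} $\fs^*_\theta(\cK,r)$ are the suprema of the possible $n$.
\end{definition}

Both numbers are nonincreasing in $r$, and neither involves a sampling system. If $\cK$ lies in a space $W$ of dimension $n$, then $\fs_{1/2}(\cK,r)\le\frac43(n+1)$. Indeed, each $z_i/\|z_i\|$ has a projection of squared norm at least $\frac34$ onto $W+\C g$. The canonical basis of $\C^N$, viewed as a model, has star number $N$ for $r\le1$.

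\section{Main result}\label{sec:main}

\subsection{Adaptive Sampling}

\begin{theorem}\label{thm:main}
Let $\cK$ be a model, $\theta\in(0,1]$ and $r>0$.
\begin{enumerate}[(a)]
\item For every frame there is a $(12/\theta,\,4r)$-quasi-optimal method with
\begin{equation}\label{eq:upper}
m\le1040\,\kappa\,\theta^{-4}\sum_{k\ge0\,:\,2^kr\le\Delta}\fs_\theta(\cK,2^kr),
\end{equation}
provided that the sum is finite.
\item For every integer $n\le\fs_\theta(\cK,r)$ there is an orthonormal basis in which every $(1/(8\theta),\,r/8)$-quasi-optimal method has $m\ge\frac34n-1$.
\end{enumerate}
\end{theorem}

In both parts, $1/\theta$ is the quasi-optimality constant and $r$ is the accuracy, up to absolute factors. When the star number grows polynomially, the sum in \eqref{eq:upper} is geometric and the two bounds meet.

\begin{corollary}\label{cor:rates}
For a model $\cK$ and $\gamma>0$, the following are equivalent.
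\begin{enumerate}[(i)]
\item For each orthonormal basis there are $\mu$ and $C$, possibly depending on the basis, such that for all $\eps\in(0,1]$ some $(\mu,\eps)$-quasi-optimal method has $m\le C\eps^{-\gamma}$.
\item There are $\mu$ and $C$ such that, for every frame and all $\eps\in(0,1]$, some $(\mu,\eps)$-quasi-optimal method has $m\le C\kappa\eps^{-\gamma}$.
\item For some $\theta\in(0,1]$ one has $\sup_{0<r\le1}r^\gamma\fs_\theta(\cK,r)<\infty$.
\end{enumerate}
\end{corollary}

For general models the two bounds can differ by the number of terms in the sum, about $\log(\Delta/r)$. Neither can be improved. For a ball in an $n$-dimensional space, $O(n)$ samples suffice in any orthonormal basis and at any accuracy \cite{CP,DC}. The next example attains the upper bound.

\begin{prop}\label{prop:tree}
For each $n\ge4$ there are a finite model $\cK\subset\ell^2$ and $r>0$ with $\log(\Delta/r)\asymp n$ and $\fs_{1/16}(\cK,r)\le48n$, for which the following holds. In the canonical basis, every $(\mu,4r)$-quasi-optimal method has $m\ge n^2/16-n$, whatever $\mu$ is.
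\end{prop}

\textit{Proof Strategy.} For the lower bound, we put the arms of a star into an orthonormal basis, so that the method has to search through them. For the upper bound, we grow a maximal star around the current approximation $g$. By maximality, its span $V$ captures a fixed fraction of $f-g$ for every $f\in\cK$ that is not already close to $g$. A round on $V$ removes most of that fraction, and we repeat with the new $g$.

\subsection{Nonadaptive Sampling}
When all indices are drawn in advance, as in \cite{FS}, the centre cannot follow the signal, and secants take the place of stars.

\begin{theorem}\label{thm:nonad}
Theorem~\ref{thm:main} and Corollary~\ref{cor:rates} hold for nonadaptive methods if $\fs_\theta$ is replaced by $\fs^*_\theta$ and the bound in (b) by $m\ge n/2$.
\end{theorem}

\begin{remark}[Point values]
All upper bounds in this paper also hold, with $\kappa=1$, for point values in $\cH=L^2(X,\varrho)$. Let $K$ be the reproducing kernel of $V$ and $n=\dim V$. Draw $x_t$ from $n^{-1}K(x,x)\,d\varrho(x)$, and replace the summands in \eqref{eq:est} by $n\,h(x_t)K(\cdot,x_t)/K(x_t,x_t)$. They have mean $P_Vh$ and second moment at most $n\|h\|^2$. The proofs use nothing else about the sampling system.
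\end{remark}

\section{Application: reconstruction of piecewise smooth functions}\label{sec:app}

Let $\cH=L^2(\T^d)$, where $\T^d=\R^d/\Z^d$ and $d\ge2$. Fix $\alpha>1$, $\beta>0$ and $M\ge1$. The $C^\alpha$ norm is the maximum of the sup norms of the derivatives of order at most $k=\lceil\alpha\rceil-1$ and of the $(\alpha-k)$-H\"older seminorms of those of order $k$. The $C^\beta$ norm is defined likewise. Our model is
\[
\cE:=\bigl\{u+v\one_{\{\phi>0\}}\;:\;\|u\|_{C^\beta},\|v\|_{C^\beta}\le1,\ \|\phi\|_{C^\alpha}\le M,\ |\phi|+|\nabla\phi|\ge1\bigr\},
\]
with $u,v,\phi$ real-valued. The last condition makes the edge $\{\phi=0\}$ a regular hypersurface. The edge may have several components and flat parts, and the jump $v$ may vanish anywhere on it. Put
\[
\gamma:=\max\Bigl\{\frac{2(d-1)}{\alpha},\ \frac d\beta\Bigr\}.
\]
In the lower bounds we assume that $M$ exceeds a constant $M_0(d,\alpha)$.

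\begin{theorem}\label{thm:cartoon}
\begin{enumerate}[(a)]
\item For each $\mu>1$ there is $C=C(d,\alpha,\beta,M,\mu)$ with the following property. For every frame of $L^2(\T^d)$ and every $\eps\in(0,1]$, there is a $(\mu,\eps)$-quasi-optimal method for $\cE$ with
\[
m\le C\kappa\,\eps^{-\gamma}.
\]
It consists of $\lceil\log_2(4/\eps)\rceil$ rounds.
\item There is $c=c(d,\alpha,\beta)>0$ such that, for $\mu\ge1$ and $0<\eps\le c$, every $(\mu,\eps)$-quasi-optimal method for $\cE$ has $m\ge c\mu^{-2}\eps^{-\gamma}$. This holds even if the method may observe arbitrary continuous linear functionals, chosen adaptively.
\end{enumerate}
\end{theorem}

Part (a) rests on a statement in approximation theory that does not mention sampling. Any approximation of $f\in\cE$, however it was obtained, determines a small linear space that contains a much better one.

\begin{prop}\label{prop:space}
For each $\tau\in(0,1)$ there is $C_\tau=C(d,\alpha,\beta,M,\tau)$ with the following property. For every $g\in L^2(\T^d)$ and $r\in(0,1]$ there is a space $V(g,r)$ of dimension at most $C_\tau r^{-\gamma}$ such that
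\[
\dist(f,V(g,r))\le\tau\|f-g\|+r\qquad\text{for all }f\in\cE.
\]
\end{prop}

The space consists of piecewise polynomials. It is found by fitting $g$ in least-squares problems of bounded dimension, whose number is polynomial in $1/r$. No optimization over $\cE$ is needed.

The next result shows that the rounds cannot be planned in advance, even in the Fourier basis.

\begin{theorem}\label{thm:barrier}
Let $\mu\ge1$ and $\eps>0$. If a nonadaptive method with $m\ge1$ Fourier coefficients is $(\mu,\eps)$-quasi-optimal for $\cE$, then
\[
\mu^2\eps\ge c(d)\,m^{-\frac1{2(d-1)}}.
\]
\end{theorem}

\begin{remark}[A second quadratic barrier]
For $d=\alpha=\beta=2$ and fixed $\mu$, accuracy $1/n$ requires $m\gtrsim n^2$ nonadaptive Fourier samples, whatever their joint distribution and whatever the decoder. This is the number of terms used by wavelet approximation. Adaptively, $m\asymp n$ samples are enough. Randomization removes the quadratic barrier of linear GS \cite{FS}; this one is removed by adaptivity. Theorem~\ref{thm:barrier} is a statement about stability. It does not exclude faster rates for signals that lie exactly in the model, as in \cite{KL}.
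\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{One Round of Leverage-score Sampling}

\begin{lemma}\label{lem:round}
If $\dim V\le n$, then $\E\|\widehat P_Vh-P_Vh\|^2\le\frac{\kappa n}m\|h\|^2$. Consequently,
\begin{equation}\label{eq:round}
\E\|h-\widehat P_Vh\|^2\le\dist(h,V)^2+\frac{\kappa n}m\|h\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Expanding in an orthonormal basis of $V$ gives $T:=\sum_j\|P_V\tilde s_j\|^2\le n/A$. The summands in \eqref{eq:est} are independent. Each has mean $\sum_j\<h,s_j\>P_V\tilde s_j=P_Vh$ and second moment at most $T\sum_j|\<h,s_j\>|^2\le\kappa n\|h\|^2$. This proves the first bound. The second follows because $h-P_Vh\perp V$.
\end{proof}

Let $\Lambda\ge1$. We say that $V$ is \emph{$(\Lambda,r)$-detecting at $g$} if
\begin{equation}\label{eq:detect}
\|f-g\|\le\Lambda\|P_V(f-g)\|+r\qquad\text{for all }f\in\cK.
\end{equation}
By the triangle inequality, this implies
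\begin{equation}\label{eq:detect2}
\|f-g\|\le\Lambda\|P_V(f-g)\|+r+2\Lambda\dist(f,\cK)\qquad\text{for all }f\in\cH.
\end{equation}
Small detecting spaces exist exactly when stars are small.

\begin{lemma}\label{lem:greedy}
\begin{enumerate}[(i)]
\item If $\fs_\theta(\cK,r)<\infty$, then at every $g\in\cH$ there is a $(2/\theta,r)$-detecting space of dimension at most $\fs_\theta(\cK,r)$.
\item If $\fs^*_\theta(\cK,r)<\infty$, then a single space of dimension at most $\fs^*_\theta(\cK,r)$ is $(2/\theta,r)$-detecting at all $g\in\cK$.
\item If at every $g\in\cH$ there is a $(\Lambda,r)$-detecting space of dimension at most $N$, then $\fs_{1/(8\Lambda)}(\cK,4r)\le4\Lambda^2N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix a dense sequence in $\cK$ and start from $V=\{0\}$. Look for the first $f$ in the sequence such that $z:=(I-P_V)(f-g)$ satisfies
\[
\|z\|\ge r\qquad\text{and}\qquad\|P_V(f-g)\|\le\theta\|z\|.
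\]
If there is one, replace $V$ by $V+\C z$ and repeat. The vectors added are orthogonal, and $\|g+z-f\|\le\theta\|z\|$ for each of them. They form a star, so the process stops after at most $\fs_\theta(\cK,r)$ additions. At that point every $f$ in the sequence satisfies
\[
\|(I-P_V)(f-g)\|\le r+\theta^{-1}\|P_V(f-g)\|.
\]
By density, \eqref{eq:detect} holds with $\Lambda=1+1/\theta\le2/\theta$. Taking the first admissible element makes $P_V$ a measurable function of $g$.

(ii) Run the same process over a dense sequence of pairs $(f,g)\in\cK\times\cK$. The vectors added form a secant system.

(iii) Let $z_1,\dots,z_n$ be a $(1/(8\Lambda),4r)$-star with centre $g$, and let $V$ be detecting at $g$. Then \eqref{eq:detect2} with $f=g+z_i$ gives $\|z_i\|\le2\Lambda\|P_Vz_i\|$. Hence $n/(4\Lambda^2)\le\sum_i\|P_Vz_i\|^2/\|z_i\|^2\le N$.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
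Fix $f\in\cH$. Put $\delta:=\dist(f,\cK)$, $\Lambda:=2/\theta$, $r_k:=2^kr$ and $n_k:=\fs_\theta(\cK,r_k)$. The method starts from a fixed $g\in\cK$, so that $\|f-g\|\le\Delta+\delta$. If $\Delta<r$ we are done. Otherwise let $k_*$ be the largest integer with $r_{k_*}\le\Delta$, and perform stages $k=k_*,k_*-1,\dots,0$.

Stage $k$ has $\lceil12\Lambda^2\rceil$ rounds of $\lceil4\kappa\Lambda^2n_k\rceil$ samples each. Every round is on the $(\Lambda,r_k)$-detecting space $V$ that Lemma~\ref{lem:greedy}(i) provides at the current $g$. The stage uses at most $65\kappa\Lambda^4n_k=1040\kappa\theta^{-4}n_k$ samples, which gives \eqref{eq:upper}.

Consider one round, and let $h$ and $h'$ be the residual $f-g$ before and after it. With $b:=r_k+2\Lambda\delta$, inequality \eqref{eq:detect2} gives $\|h\|^2\le2\Lambda^2\|P_Vh\|^2+2b^2$. Since $\dist(h,V)^2=\|h\|^2-\|P_Vh\|^2$, inequality \eqref{eq:round} yields
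\[
\E\bigl[\|h'\|^2\,\big|\,h\bigr]\le\Bigl(1-\frac1{4\Lambda^2}\Bigr)\|h\|^2+\frac{b^2}{\Lambda^2}.
\]
Let $\rho_k$ be the root mean square error after stage $k$, and $\rho_{k_*+1}$ the initial error. Iterating over the stage gives $\rho_k^2\le e^{-3}\rho_{k+1}^2+4b^2$, and so
\begin{equation}\label{eq:stage}
\rho_k\le\tfrac14\rho_{k+1}+2r_k+4\Lambda\delta.
\end{equation}
The bound $\rho_k\le4r_k+6\Lambda\delta$ holds for $k=k_*+1$, and \eqref{eq:stage} carries it down to $k=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $z_1,\dots,z_n$ be a $(\theta,r)$-star with centre $g$. Take any orthonormal basis that contains the vectors $s_i:=z_i/\|z_i\|$. The open balls $B_i$ with centre $g+z_i$ and radius $\|z_i\|/2$ are disjoint. On input $g+z_i$, the root mean square error is at most $\|z_i\|/8+r/8\le\|z_i\|/4$. By Markov's inequality, the output lies in $B_i$ with probability at least $\frac34$.

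Now run the method on input $g$. Let $a_i$ be the probability that it samples the index $i$, and $b_i$ the probability that its output lies in $B_i$. For a given seed, the runs on $g$ and on $g+z_i$ coincide unless the former samples $i$. Hence $\frac34\le a_i+b_i$. Summing over $i$ gives $\frac34n\le m+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The implication (iii)$\Rightarrow$(ii) follows by summing \eqref{eq:upper} with $r=\eps/4$. The boundedly many terms with $2^kr>1$ are each at most $\fs_\theta(\cK,1)$. The implication (ii)$\Rightarrow$(i) is trivial.

Suppose that (iii) fails. For $k=1,2,\dots$ we construct $r_k\le1$ and a $(1/k,r_k)$-star with at least $kr_k^{-\gamma}$ arms, so that different stars are orthogonal to each other. Let $F$ be the span of the stars already constructed, and put $\eta:=1/(3k)$. Since (iii) fails, there are $r_k\le1$ and an $(\eta,r_k)$-star $z_1,\dots,z_N$ with
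\[
N\ge n\,\eta^{-2}(1+\dim F),\qquad n:=\lceil kr_k^{-\gamma}\rceil.
\]
The unit vectors $e_i:=z_i/\|z_i\|$ satisfy $\sum_{i\le N}\|P_Fe_i\|^2\le\dim F$. After reordering, $\sum_{i\le n}\|P_Fe_i\|^2\le\eta^2$.

Let $U\colon\C^n\to\cH$ be the isometry with columns $e_1,\dots,e_n$, and let $X:=(I-P_F)U$. Then $\|X-U\|\le\eta$, so the singular values of $X$ lie in $[1-\eta,1]$. The isometry $U':=X(X^*X)^{-1/2}$ has range in $F^\perp$, and $\|U'-U\|\le2\eta$. Its columns, multiplied by the numbers $\|z_i\|$, form the required $(3\eta,r_k)$-star.

Take an orthonormal basis containing the normalized arms of all these stars, and suppose that (i) holds in it with constants $\mu$ and $C$. For $k\ge8\mu$, the proof of Theorem~\ref{thm:main}(b) gives $C(r_k/8)^{-\gamma}\ge\frac34kr_k^{-\gamma}-1$. This is false for large $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Label distinct canonical basis vectors by the nonempty words of length at most $n$ over $n$ letters. Write $w|k$ for the first $k$ letters of $w$. With $q:=1/100$, let $\cK$ consist of the vectors $f_w:=\sum_{k=1}^nq^ke_{w|k}$, where $w$ has length $n$. Put $r:=q^n/16$ and $d_k:=(\sum_{j=k}^nq^{2j})^{1/2}$, so that $d_{k+1}\le qd_k$.

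Given $g$, let $f_{w'}$ be a nearest point of $\cK$, at distance $D$. At most one $k$ satisfies $D/2\le d_k\le5D$. Let $V$ be spanned by $g$, by all $e_{w'|j}$, and, if this $k$ exists, by the $n$ vectors whose labels extend $w'|(k-1)$ by one letter. Then $\dim V\le2n+1$ and $f_{w'}-g\in V$.

Suppose that $w$ first differs from $w'$ at position $k$, and put $h:=f_w-g$. Then $\|h\|\ge\max\{D,\sqrt2d_k-D\}$ and $\dist(h,V)\le d_k$. If $D/2\le d_k\le5D$, we even have $\dist(h,V)\le d_{k+1}\le D/20$. In all cases $\dist(h,V)\le\frac56\|h\|$, so $\|h\|\le2\|P_Vh\|$. Lemma~\ref{lem:greedy}(iii) gives $\fs_{1/16}(\cK,r)\le16(2n+1)\le48n$.

Let $w$ be uniformly random. A $(\mu,4r)$-quasi-optimal method has error below $q^n/2$ with probability at least $\frac34$, and then the nearest point of $\cK$ identifies $w$. Each sample can be simulated by guesses of the form ``is the $k$th letter equal to $j$?''. One reads its label from the left, without guessing at letters already confirmed, and stops at the first mismatch. This makes at most $m$ wrong guesses and $n$ right ones.

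Fix $k$, the seed and the other letters. Until the $k$th letter is guessed correctly, the run does not depend on it. So the probability of identifying it with fewer than $n/4$ guesses at position $k$ is at most $\frac14+\frac1n\le\frac12$. Hence, with probability at least $\frac14$, there are at least $n/4$ guesses at position $k$. Taking expectations and summing over $k$ gives $m+n\ge n^2/16$.
\end{proof}

\subsection{Proofs for Nonadaptive Sampling}

\begin{lemma}\label{lem:two}
Let $g\in\cK$ and $z\ne0$ satisfy $\mu\dist(g+z,\cK)+\eps\le\|z\|/4$. Then, with probability at least $\frac12$, a nonadaptive $(\mu,\eps)$-quasi-optimal method samples an index $j$ with $\<z,s_j\>\ne0$.
\end{lemma}
\begin{proof}
If no such index is sampled, the outputs for $g$ and $g+z$ coincide. One of the two errors is then at least $\|z\|/2$. For each input this has probability at most $\frac14$, by Markov's inequality.
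\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonad}]
For the lower bound, take an orthonormal basis containing the normalized vectors of a secant system of size $n$. By Lemma~\ref{lem:two}, each is sampled with probability at least $\frac12$. So $m\ge n/2$.

For the upper bound, keep the notation of the proof of Theorem~\ref{thm:main}(a), now with $n_k:=\fs^*_\theta(\cK,r_k)$. Stage $k$ uses the space $V$ of Lemma~\ref{lem:greedy}(ii) and $\lceil64\kappa\Lambda^2n_k\rceil$ samples. This space does not depend on the data. Given the current $g\in\cK$, put
\[
v:=P_Vg+\widehat P_V(f-g),\qquad\xi:=\|v-P_Vf\|.
\]
By Lemma~\ref{lem:round}, $\E[\xi^2\mid g]\le\|f-g\|^2/(64\Lambda^2)$. The next approximation is the first $g'$ in a dense sequence of $\cK$ with $\|P_Vg'-v\|\le\dist(v,P_V\cK)+r_k/\Lambda$. Since $\dist(v,P_V\cK)\le\xi+\delta$, we have $\|P_V(f-g')\|\le2\xi+\delta+r_k/\Lambda$. Now \eqref{eq:detect2} at $g'$ gives
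\[
\|f-g'\|\le2\Lambda\xi+2r_k+3\Lambda\delta.
\]
So \eqref{eq:stage} holds again, and we conclude as before. The proof of Corollary~\ref{cor:rates} never moves the centres, so it applies to secant systems as well.
\end{proof}

\subsection{Proof of the Stable Recovery of Piecewise Smooth Functions}

In this subsection, $c$ and $C$ depend only on $d,\alpha,\beta,M$. Let $\Pi$ be the space of complex polynomials of degree less than $\beta$ in $d$ variables.

For a small dyadic number $\ell$, divide $\T^d$ into closed cubes of side $\ell$. Each cube $Q$ has $d$ \emph{columns}, obtained by stretching it about its centre by the factor $8d$ in one coordinate direction. In coordinates $(x,y)\in\R^{d-1}\times\R$ centred at $Q$, a column is
\[
Z=I_Z\times[-4d\ell,4d\ell].
\]
Each point of $\T^d$ lies in at most $C$ columns. Lemma~\ref{lem:graph} describes the elements of $\cE$ on columns, and we use its constants $\ell_1,C_1,C_2$.

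The idea is to locate the edge inside a column at finer and finer precision. As long as $g$ is accurate at the current precision, fitting $g$ leaves boundedly many candidates for the edge at the next one. Where $g$ stops being accurate, the candidates already found are much better than $g$.

\begin{proof}[Proof of Proposition~\ref{prop:space}]
Let $\sigma\in(0,1)$ be small; it is fixed at the end. Constants $C_\sigma$ may also depend on $\sigma$. Choose $\ell_\sigma\le\ell_1$ with $2C_2\ell_\sigma^{\alpha-1}\le\sigma$, and let $\ell$ be the largest power of two not exceeding $\ell_\sigma r^{1/\beta}$.

\smallskip
\textit{Step 1: a tree in each column.}
Put $t_j:=2^{-j}\sigma\ell$, and let $j_*$ be the first $j\ge0$ with $t_j\le r^2$. Let $\lambda_j$ be the largest of the numbers $\ell,\ell/2,\ell/4,\dots$ that satisfies $2C_2\lambda_j^\alpha\le t_j$. Then $\lambda_0=\ell$ and $\lambda_j$ is nonincreasing.

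A \emph{node} of a column $Z$ is a pair $\nu=(j,I)$, where $0\le j\le j_*$ and $I$ is a dyadic subcube of $I_Z$ of side $\lambda_j$. Its children are the nodes $(j+1,I')$ with $I'\subseteq I$. The root is $(0,I_Z)$. We write $Z_\nu:=I\times[-4d\ell,4d\ell]$, and $\|\cdot\|_\nu$ and $\dist_\nu$ for the norm and the distance in $L^2(Z_\nu)$.

Consider the real polynomials $a(x)$ of degree less than $\alpha$ with $|a|\le3d\ell$ on $I$. Let $\mathcal N_\nu$ be a maximal $t_j/2$-separated set of them in $L^\infty(I)$. For $a\in\mathcal N_\nu$, define the space of functions on $Z_\nu$
\[
W_\nu(a):=\{\pi_0+\pi_1\one_{\{y>a(x)\}}\;:\;\pi_0,\pi_1\in\Pi\}.
\]

\smallskip
\textit{Step 2: the space.}
Let $a_\nu\in\mathcal N_\nu$ minimize $\dist_\nu(g,W_\nu(a))$. Here and below, ties are broken by a fixed rule. The list of candidates at a root is $\mathcal L_\nu:=\mathcal N_\nu$. At a node $\nu=(j,I)$ with parent $\hat\nu$ it is
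\[
\mathcal L_\nu:=\{a\in\mathcal N_\nu\;:\;\|a-a_{\hat\nu}\|_{L^\infty(I)}\le\sigma^{-2}t_j\}.
\]
Each list is a $t_j/2$-separated subset of a ball of radius $C_\sigma t_j$ in a space of fixed dimension. So it has at most $C_\sigma$ elements.

Put $\osc_Z(g):=\dist_{L^2(Z)}(g,\Pi)$ and $N:=\lceil C_1\ell^{1-d}\rceil$. \emph{Select} the $2N$ columns with the largest $\osc_Z(g)$, or all columns if there are fewer. Let $V$ be the sum of the spaces
\[
\one_{Q\cap Z_\nu}W_\nu(a),\qquad a\in\mathcal L_\nu.
\]
Here $\nu$ runs over the roots of all columns and over all nodes of the selected columns, and $Q$ is the cube to which the column belongs.

Level $j$ of a column has $(\ell/\lambda_j)^{d-1}\le1+C\ell^{d-1}t_j^{-(d-1)/\alpha}$ nodes. Also $j_*\le C\log(2/r)$, and $t_j>r^2/2$ for $1\le j\le j_*$. Summing a geometric series gives
\[
\dim V\le C_\sigma\bigl(\ell^{-d}+\ell^{1-d}\log(2/r)+r^{-2(d-1)/\alpha}\bigr)\le C_\sigma r^{-\gamma}.
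\]

\smallskip
\textit{Step 3: the cost of missing the edge.}
Fix $f\in\cE$, with edge $\Gamma$. Let $Q$ be a cube that meets $\Gamma$. Lemma~\ref{lem:graph}(iii) provides a column $Z=Z(Q)$ and an approximation $f^*=\pi_0+\pi_1\one_{\{y>b(x)\}}$ of $f$ on $Z$. By the choice of $\lambda_j$ and the maximality of $\mathcal N_\nu$, each node $\nu=(j,I)$ of $Z$ has a $b_\nu\in\mathcal N_\nu$ with $|b-b_\nu|\le t_j$ on $I$. Define
\begin{gather*}
f_\nu:=\pi_0+\pi_1\one_{\{y>b_\nu(x)\}},\qquad G(x,z):=\pi_1(x,b_\nu(x)+z),\\
E_\nu:=\int_{I\times[-t_j,t_j]}|G|^2,\qquad e_\nu:=\|f^*-g\|_\nu^2.
\end{gather*}
Then $f_\nu\in W_\nu(b_\nu)$ and
\begin{equation}\label{eq:E}
\|f^*-f_\nu\|_\nu^2\le E_\nu\le Ct_j|I|.
\end{equation}

Let $t_j\le t\le6d\ell$, and let $I'\subseteq I$ be a cube of side at least $c\lambda_j$. Suppose that a function $w$ agrees with some $\pi\in\Pi$ on the slab $\{x\in I',\ |y-b_\nu(x)|<t/6\}$, which lies in $Z_\nu$. We claim that
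\begin{equation}\label{eq:miss}
\|f_\nu-w\|_\nu^2\ge c\,\frac t{t_j}\,E_\nu.
\end{equation}
Indeed, $G$ and $F(x,z):=(\pi_0-\pi)(x,b_\nu(x)+z)$ are polynomials of bounded degree. By Lemma~\ref{lem:poly}(i) on the box $X:=I\times[-t,t]$,
\begin{align*}
\|f_\nu-w\|_\nu^2&\ge\int_{I'\times[-t/6,0]}|F|^2+\int_{I'\times[0,t/6]}|F+G|^2\\
&\ge c\,t|I|\Bigl(\sup_X|F|^2+\sup_X|F+G|^2\Bigr)\ge c\,t|I|\sup_X|G|^2.
\end{align*}
Since $E_\nu\le2t_j|I|\sup_X|G|^2$, the claim follows.

\smallskip
\textit{Step 4: selected columns.}
Suppose that $Z(Q)$ is selected. Let $\nu=(j,I)$ be a node with $E_\nu>\sigma e_\nu$. We show that $b_{\nu'}\in\mathcal L_{\nu'}$ for each child $\nu'$ of $\nu$.

By the choice of $a_\nu$, we have $\dist_\nu(g,W_\nu(a_\nu))\le\|g-f_\nu\|_\nu$. With \eqref{eq:E}, this gives
\[
\dist_\nu(f_\nu,W_\nu(a_\nu))^2\le4\|f_\nu-g\|_\nu^2\le8(E_\nu+e_\nu)\le16E_\nu/\sigma.
\]
Put $t:=\|a_\nu-b_\nu\|_{L^\infty(I)}\le6d\ell$, and suppose that $t\ge t_j$. By Lemma~\ref{lem:poly}(ii), $|a_\nu-b_\nu|\ge t/2$ on a cube $I'\subseteq I$ of side at least $c\lambda_j$. The slab of Step 3 then lies on one side of the graph of $a_\nu$. So \eqref{eq:miss} applies to every $w\in W_\nu(a_\nu)$. As $E_\nu>0$, we obtain $t\le Ct_j/\sigma$. This bound is also true if $t<t_j$. On the cube of a child $\nu'$ we therefore have
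\[
|b_{\nu'}-a_\nu|\le t_{j+1}+t_j+Ct_j/\sigma\le\sigma^{-2}t_{j+1}
\]
if $\sigma$ is small. Thus $b_{\nu'}\in\mathcal L_{\nu'}$.

Descend from the root along each branch, and stop at the first node with $E_\nu\le\sigma e_\nu$ or $j=j_*$. Let $\mathcal S_Q$ be the set of stopping nodes. The sets $Z_\nu$, $\nu\in\mathcal S_Q$, tile $Z$. By what we just proved, $b_\nu\in\mathcal L_\nu$ for each of them. Put $e_Q:=\|f^*-g\|^2_{L^2(Z)}$. Using \eqref{eq:E} on level $j_*$, we find
\begin{equation}\label{eq:sel}
\sum_{\nu\in\mathcal S_Q}E_\nu\le\sigma e_Q+Cr^2\ell^{d-1}.
\end{equation}

\smallskip
\textit{Step 5: the other columns.}
Suppose that $Z=Z(Q)$ is not selected. Let $\mathcal S_Q$ consist of its root $\nu$ alone. By \eqref{eq:miss} with $t=\ell$ and $I'=I_Z$,
\[
cE_\nu/\sigma\le\osc_Z(f_\nu)^2\le3\bigl(E_\nu+e_Q+\osc_Z(g)^2\bigr).
\]
For small $\sigma$ this gives
\begin{equation}\label{eq:unsel}
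E_\nu\le C\sigma\bigl(e_Q+\osc_Z(g)^2\bigr).
\end{equation}
In this case $2N$ columns were selected, and at most $N$ columns meet $\Gamma$. So we can assign to the unselected columns $Z(Q)$ distinct selected columns $Z'$ that miss $\Gamma$. By the selection rule and Lemma~\ref{lem:graph}(ii),
\[
\osc_{Z(Q)}(g)\le\osc_{Z'}(g)\le\|f-g\|_{L^2(Z')}+Cr|Z'|^{1/2}.
\]
Lemma~\ref{lem:graph}(iii) gives the same kind of bound for $e_Q^{1/2}$, with $Z(Q)$ in place of $Z'$. The columns have bounded overlap. Summing over the cubes that meet $\Gamma$, we get
\begin{equation}\label{eq:sum}
\sum_Qe_Q+\sum_{Z(Q)\text{ not selected}}\osc_{Z(Q)}(g)^2\le C\bigl(\|f-g\|^2+r^2\bigr).
\end{equation}

\smallskip
\textit{Step 6: conclusion.}
Define $w\in V$ as follows. On a cube that misses $\Gamma$, it is the polynomial of Lemma~\ref{lem:graph}(ii). On a cube $Q$ that meets $\Gamma$, it equals $f_\nu$ on $Q\cap Z_\nu$ for each $\nu\in\mathcal S_Q$. At most $C\ell^{1-d}$ cubes meet $\Gamma$. By \eqref{eq:E} and \eqref{eq:sel}--\eqref{eq:sum},
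\[
\|f-w\|^2\le Cr^2+2\sum_Q\sum_{\nu\in\mathcal S_Q}E_\nu\le C_3\sigma\|f-g\|^2+C_3r^2,
\]
where $C_3\ge1$ does not depend on $\sigma$. Take $\sigma\le\tau^2/C_3$, and apply the construction with $r/\sqrt{C_3}$ in place of $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cartoon}(a)]
Choose $\tau\le\frac18$ with $1+\tau+2\tau\mu\le\mu$. Let $g_0:=0$ and $r_k:=2^{-k}$. Obtain $g_{k+1}$ from $g_k$ by a round on $V_k:=V(g_k,r_k)+\C g_k$ with $\lceil\kappa\tau^{-2}(C_\tau r_k^{-\gamma}+1)\rceil$ samples.

Let $f\in L^2(\T^d)$ and $\delta:=\dist(f,\cE)$. Proposition~\ref{prop:space} and the triangle inequality give
\[
\dist(f-g_k,V_k)\le\tau\|f-g_k\|+(1+\tau)\delta+r_k.
\]
By \eqref{eq:round}, the root mean square errors $\rho_k$ of $g_k$ satisfy
\[
\rho_{k+1}\le2\tau\rho_k+(1+\tau)\delta+r_k.
\]
Since $\rho_0\le2+\delta$, induction gives $\rho_k\le\mu\delta+4r_k$. Stop at $k=\lceil\log_2(4/\eps)\rceil$. The sample sizes grow geometrically, so their sum is at most a constant times $\kappa\eps^{-\gamma}$.
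\end{proof}

\subsection{Proofs of the Lower Bounds for Piecewise Smooth Functions}

The first lemma uses the Gaussian channel argument known from sparse recovery \cite{PW}.

\begin{lemma}\label{lem:cube}
Let $e_1,\dots,e_n$ be orthonormal, and suppose that $\cK$ contains $g+\rho\sum_i\omega_ie_i$ for all $\omega\in\{\pm1\}^n$. Let $\mu\ge1$ and $\eps\le\rho\sqrt n/8$. Then every $(\mu,\eps)$-quasi-optimal method that uses $m$ adaptively chosen continuous linear functionals has $m\ge n/(512\mu^2)$.
\end{lemma}
\begin{proof}
We may assume $k:=2m\le n$. Let $\omega$ be uniform, let $\zeta$ be an independent standard Gaussian vector in $\R^n$, and put $X:=\omega+\eta\zeta$ with $\eta:=1/(8\mu)$. Run the method on $f=g+\rho\sum_iX_ie_i$, and put $\tilde X_i:=\operatorname{Re}\<\tilde f-g,e_i\>/\rho$. Since $\dist(f,\cK)\le\rho\eta|\zeta|$,
\[
(\E|\omega-\tilde X|^2)^{1/2}\le\bigl(\eta+\mu\eta+\tfrac18\bigr)\sqrt n\le\tfrac38\sqrt n.
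\]
So the expected fraction of wrong signs in $\tilde X$ is at most $9/64$. Let $H$ be the binary entropy function, with natural logarithms. By Fano's inequality in each coordinate and the concavity of $H$, the mutual information between $\omega$ and the observations, given the seed, is at least $n(\log2-H(9/64))\ge n/4$.

Now fix the seed. Each observation amounts to two real linear functionals of $X$. After Gram--Schmidt orthonormalization, and after adding observations if necessary, the method sees $Y_t=u_t\cdot X$ for $t\le k$. Here the $u_t$ are orthonormal, and $u_t$ depends on $Y_1,\dots,Y_{t-1}$. Given $\omega$ and these values, $u_t\cdot\zeta$ is standard Gaussian. Gaussians maximize entropy for a given second moment, so
\[
I(\omega;Y_t\mid Y_1,\dots,Y_{t-1})\le\tfrac12\log\bigl(1+\eta^{-2}\E(u_t\cdot\omega)^2\bigr)\le\frac1{2\eta}\bigl(\E(u_t\cdot\omega)^2\bigr)^{1/2}.
\]
Since $\sum_t(u_t\cdot\omega)^2\le n$, the sum over $t$ is at most $4\mu\sqrt{kn}$. Comparing this with $n/4$ proves the lemma.
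\end{proof}

Fix a nonzero $\psi\in C_c^\infty((0,1)^{d-1})$ with $0\le\psi\le\frac14$. For a real function $b$ on $\T^{d-1}$, let $f_b$ be the indicator of
\[
\{(x,y)\in\T^{d-1}\times\T\;:\;\sin2\pi(y-b(x))>0\}.
\]
The function $\phi=\sin2\pi(y-b(x))$ satisfies $|\phi|+|\nabla\phi|\ge1$. Every $b$ used below has $\|b\|_{C^\alpha}\le C(d,\alpha)$. Hence $f_b\in\cE$ once $M\ge M_0(d,\alpha)$.

\begin{proof}[Proof of Theorem~\ref{thm:cartoon}(b)]
For an integer $q\ge1$, let $b=q^{-\alpha}\sum_i\omega_i\psi(qx-i)$, where $i\in\{0,\dots,q-1\}^{d-1}$ and $\omega_i\in\{0,1\}$. Then $f_b=f_0+\sum_i\omega_iz_i$. The $z_i$ have disjoint supports and $\|z_i\|^2=2q^{-\alpha-d+1}\int\psi$. This is a cube as in Lemma~\ref{lem:cube}, with $n=q^{d-1}$ and $\rho\sqrt n=cq^{-\alpha/2}$.

Similarly, fix a nonzero real $\Psi\in C_c^\infty((0,1)^d)$. The functions $cq^{-\beta}\sum_i\pm\Psi(q\,\cdot-i)$ form a cube in $\cE$ with $n=q^d$ and $\rho\sqrt n=c'q^{-\beta}$.

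In each case take the largest $q$ with $\rho\sqrt n\ge8\eps$. Lemma~\ref{lem:cube} gives $m\ge c\mu^{-2}\eps^{-2(d-1)/\alpha}$ and $m\ge c\mu^{-2}\eps^{-d/\beta}$.
\end{proof}

For the last proof we move a flat piece of edge slightly. The change is concentrated on a thin tube of frequencies normal to the edge, and a nonadaptive method has to meet the tubes of all directions.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Constants here depend only on $d$. Fix a real $\chi\in C_c^\infty((0,1)^{d-1})$ that equals $1$ on the support of $\psi$. For $\xi\in[0,1]^{d-1}$ and $t\in(0,1]$, put
\[
b(x):=\chi(x)\,\xi\cdot x,\qquad h:=f_{b+t\psi}-f_b.
\]
Then $\|h\|^2=c_0t$ with $c_0:=2\int\psi$. Integrating first in $y$, we find for $(k,l)\in\Z^{d-1}\times\Z$
\begin{gather*}
\hat h(k,l)=\bigl((-1)^l-1\bigr)\int_{(0,1)^{d-1}}G_l(x)e^{-2\pi i(k+l\xi)\cdot x}\,dx,\\
G_l(x):=\int_0^{t\psi(x)}e^{-2\pi ily}\,dy.
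\end{gather*}
In particular $\hat h(k,0)=0$. For $l\ne0$, the function $G_l$ is compactly supported, $|G_l|\le\min\{t,1/|l|\}$, and $|\nabla G_l|=t|\nabla\psi|$. For fixed $l$ and $\xi$, the exponentials above form an orthonormal basis of $L^2((0,1)^{d-1})$. Parseval's identity for $G_l$ and for $\nabla G_l$ gives
\begin{equation}\label{eq:pars}
\sum_k|\hat h(k,l)|^2\le4\min\{t^2,l^{-2}\},\qquad\sum_k|k+l\xi|^2|\hat h(k,l)|^2\le Ct^2.
\end{equation}

For $w\ge1$, let $z$ be the part of the Fourier series of $h$ supported on
\[
T_\xi:=\{(k,l)\;:\;(wt)^{-1}\le|l|\le w/t,\ |k+l\xi|\le w\}.
\]
Use the first bound in \eqref{eq:pars} for $l$ outside this range, and the second for $l$ inside it. This gives
\[
\|h-z\|^2\le\frac2{wt}\,4t^2+\sum_{|l|>w/t}\frac4{l^2}+\frac{2w}t\,\frac{Ct^2}{w^2}\le\frac{Ct}w.
\]
Choose $w=C\mu^2$ so that $\|h-z\|\le\|h\|/(16\mu)$. Then $\|z\|\ge\|h\|/2$.

Choose $t=256\eps^2/c_0$, so that $\|h\|=16\eps$. If this $t$ exceeds $1$, then $\eps\ge c$ and there is nothing to prove. Otherwise
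\[
\mu\dist(f_b+z,\cE)+\eps\le\mu\|h-z\|+\eps\le\|h\|/8\le\|z\|/4.
\]
By Lemma~\ref{lem:two}, for every $\xi$ the method samples a frequency in $T_\xi$ with probability at least $\frac12$. On the other hand, a fixed frequency belongs to $T_\xi$ only for $\xi$ in a set of measure at most $(2w^2t)^{d-1}$. Integrating over $\xi$ gives
\[
\tfrac12\le m(2w^2t)^{d-1}\le Cm(\mu^2\eps)^{2(d-1)}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

The independence from the sampling system found in \cite{FS} for linear spaces extends to exactly those nonlinear models that have small stars. Piecewise smooth functions are among them. For these functions every frame is as good as the best linear measurements, provided that the sampling distribution is updated a logarithmic number of times.

The results have limits. The guarantees hold in mean square for each fixed signal, and not for all signals with one draw of the indices. For a general model, the greedy construction of Lemma~\ref{lem:greedy} need not be efficient. We also have not addressed the cost of computing leverage scores, or independent noise in each measurement, whose effect depends on the frame.

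Two questions seem natural. The first is whether Theorem~\ref{thm:cartoon} extends to edges with corners and junctions. Some nondegeneracy is needed, since a small isolated feature at an unknown position creates a large star. The second is how many rounds are necessary for the optimal rate. Theorem~\ref{thm:barrier} rules out a single round, and Theorem~\ref{thm:cartoon} uses about $\log(1/\eps)$.

\appendix

\section{Technical Lemmas}\label{sec:appendix}

\begin{lemma}\label{lem:poly}
Let $F$ be a complex polynomial of degree at most $q$ on $\R^k$, and let $X$ be a closed box with sides parallel to the axes.
\begin{enumerate}[(i)]
\item If $X'\subseteq X$ is such a box whose sides are at least $\eta$ times those of $X$, then $|X|\sup_X|F|^2\le C(k,q,\eta)\int_{X'}|F|^2$.
\item If $X$ is a cube, then $|F|\ge\frac12\sup_X|F|$ on a subcube whose side is at least $c(k,q)$ times that of $X$.
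\end{enumerate}
\end{lemma}
\begin{proof}
Rescale so that $X=[0,1]^k$. In (i), $X'$ contains a cube of a fixed finite grid that depends only on $\eta$. The $L^2$ norm on each grid cube is a norm on a finite-dimensional space of polynomials, so it is equivalent to the sup norm on $X$. In (ii), finite dimensionality gives $\sup_X|\nabla F|\le C\sup_X|F|$. Take a small subcube containing a maximum point of $|F|$.
\end{proof}

\begin{lemma}\label{lem:graph}
There are a dyadic number $\ell_1<1/(8d)$ and constants $C,C_1,C_2$, depending only on $d,\alpha,\beta,M$, with the following properties. Let $\ell\le\ell_1$ be dyadic, let $f=u+v\one_{\{\phi>0\}}\in\cE$, and let $\Gamma:=\{\phi=0\}$.
\begin{enumerate}[(i)]
\item At most $C_1\ell^{1-d}$ columns meet $\Gamma$.
\item On a cube or a column that misses $\Gamma$, the function $f$ is uniformly within $C\ell^\beta$ of an element of $\Pi$.
\item A cube that meets $\Gamma$ has a column $Z$ on which, almost everywhere,
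\[
|f-f^*|\le C\ell^\beta,\qquad f^*=\pi_0+\pi_1\one_{\{y>b(x)\}}.
\]
Here $\pi_0,\pi_1\in\Pi$, $|\pi_1|\le C$ on $Z$, and $|b|\le2d\ell$ on $I_Z$. On each subcube of $I_Z$ of side $\lambda$, the function $b$ is uniformly within $C_2\lambda^\alpha$ of a real polynomial of degree less than $\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
On a connected set that misses $\Gamma$, the function $f$ equals $u$ or $u+v$. So (ii) is Taylor's theorem.

For (iii), take a point of $\Gamma$ in the cube. There $|\nabla\phi|\ge1$, so the largest partial derivative has modulus $D\ge d^{-1/2}$. Let $Z$ be the column in that direction, and write the point as $(x_0,y_0)$. Since $\nabla\phi$ is uniformly H\"older continuous, we can choose $\ell_1$ so that all partial derivatives vary by at most $D/3$ on $Z$.

Then $|\partial_y\phi|\ge\frac23D$ on $Z$, and $|\phi(x,y_0)|\le\frac43D(d-1)\ell$ for $x\in I_Z$. Hence $\phi(x,\cdot)$ has exactly one zero $b(x)$ in the column and changes sign there. Moreover $|b(x)|\le|y_0|+2(d-1)\ell\le2d\ell$. The implicit function theorem gives $\|b\|_{C^\alpha(I_Z)}\le C$, and Taylor's theorem gives the stated approximation of $b$.

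Almost everywhere on $Z$, the function $f$ equals either $u+v\one_{\{y>b\}}$ or $(u+v)-v\one_{\{y>b\}}$. Replacing $u$ and $v$ by their Taylor polynomials gives $f^*$.

Finally, the argument for (iii) with $\ell=\ell_1$ shows that $\Gamma$ is covered by boundedly many uniformly Lipschitz graphs. Each of them meets at most $C\ell^{1-d}$ columns, which proves (i).
\end{proof}

\end{document}
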